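# Smoothness of feasible sets and constraint qualifications in quasiconvex polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient of a quasiconvex constraint may vanish on the boundary of its feasible set even under the Slater condition. We prove that, for a quasiconvex polynomial with a Slater point, this boundary is nevertheless of class $C^{1,1}$. More precisely, the squared gauge of the feasible set satisfies a second-order estimate whose constant depends only on the degree, in finite or infinite dimension. The same argument gives a $C^{1,1}$ implicit function theorem at every non-minimal point of an analytic quasiconvex function, critical or not. Regularity of class $C^2$ fails already in $\mathbb R^3$. As an application, we consider the maximum $f$ of finitely many continuous quasiconvex polynomials on a Banach space. A feasible constraint $f\le0$ satisfies the Q-CCCQ, for the largest generator, if and only if $\{f\le1\}$ lies within bounded distance of the affine hull of the feasible set.

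*Keywords:* quasiconvex programming, constraint qualification, Slater condition, quasiconvex polynomial, implicit function theorem

## 1. Introduction

In convex programming, the Slater condition has two roles. It guarantees Lagrange duality, and it prevents the gradient of a smooth constraint from vanishing on the boundary of its feasible set, so that this boundary is a smooth hypersurface.

In quasiconvex programming, both conclusions fail. The multiplier rules of Arrow and Enthoven [2] and of Lasserre [10] therefore assume that the active gradients are nonzero. For semialgebraic data this can be arranged by perturbing the right-hand side [4], which changes the problem. For duality and optimality conditions, Suzuki and Kuroiwa introduced the closed cone constraint qualification for quasiconvex programming (the Q-CCCQ) [13] and the corresponding basic constraint qualification (the Q-BCQ) [14]. In [15] they showed that the Slater condition does not imply the Q-CCCQ, and they looked for conditions that are easy to check. They found two: a compact feasible set in $\mathbb R^n$, and, in a Hilbert space, a gradient that is uniformly continuous and bounded away from zero on the boundary.

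We show that for polynomial data the Slater condition recovers both of its roles, although the gradient may still vanish. Let $g$ be a quasiconvex polynomial of degree at most $d$ with $g(0)<0$, and let $\mu$ be the gauge of $\{g\le0\}$. Our main result, Theorem 2, is the inequality
$$
\mu(x+h)^2+\mu(x-h)^2-2\mu(x)^2\le C_d\max\{\mu(h),\mu(-h)\}^2,
$$
where $C_d$ is explicit and depends only on $d$. In a normed space, the constraint is thus equivalent to a convex constraint with a Lipschitz derivative. The method also applies to a quasiconvex function of class $C^{2m}$ at a non-minimal point where its first nonzero derivative has order $m$. All nearby level sets are then uniformly of class $C^{1,1}$ (Theorem 3).

Theorem 2 leads to a simple necessary and sufficient condition for the Q-CCCQ for finite quasiconvex polynomial systems in Banach spaces (Theorem 5). The Slater condition and boundedness of $\{f\le1\}$ are both special cases. Reflexivity is not assumed: the weak compactness needed in the proof comes from Theorem 2.

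The closest earlier regularity result that we know is due to Ghomi and Howard [8]. They proved that a convex hypersurface of $\mathbb R^n$ which is a real analytic set is of class $C^1$. Convexity of a single level set does not give $C^{1,1}$ (Example 1). Quasiconvexity does, and it does not give $C^2$ (Example 2). Our result resembles Bronshtein's theorem [6] on Lipschitz roots of hyperbolic polynomials, but here the other roots need not be real. The stability theory of quasiconvex polynomial systems in $\mathbb R^n$ is due to Bank and Mandel [3], so the new content of Theorem 5 is infinite-dimensional.

Section 2 collects notation and known facts. Section 3 contains the smoothness theorems, and Section 4 treats constraint qualifications. Section 5 gives examples which show the limits of the results.

## 2. Preliminaries

Throughout, $X$ is a real locally convex Hausdorff space with dual $X^*$, and $d\geq1$ is an integer. We write $L(f,\le,\alpha)=\{x\mid f(x)\le\alpha\}$ and $\sigma_A(v)=\sup_{x\in A}\langle v,x\rangle$. A function is quasiconvex if all sets $L(f,\le,\alpha)$ are convex. A *polynomial* of degree at most $d$ on $X$ is a continuous function whose restriction to each finite-dimensional subspace is a polynomial of degree at most $d$. Derivatives are Fréchet derivatives, and $C^{1,1}$ means that the derivative is locally Lipschitz.

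Pointwise limits of quasiconvex functions are quasiconvex. A differentiable quasiconvex function satisfies
$$
g(y)\le g(x)\ \Longrightarrow\ \langle g'(x),y-x\rangle\le0. \tag{1}
$$
A closed convex set which contains a linear subspace is invariant under translation by that subspace.

Let $g$ be continuous and quasiconvex with $g(0)<0$, and let $A=L(g,\le,0)$. The gauge $\mu(x)=\inf\{\lambda>0\mid x\in\lambda A\}$ is continuous and sublinear, and $A=L(\mu,\le,1)$. Since $g(x)<0$ implies $\mu(x)<1$, we have $g\geq0$ where $\mu\geq1$, and $g=0$ where $\mu=1$. We put
$$|h|_A=\max\{\mu(h),\mu(-h)\}.$$

We use three facts about a function $q$ of one variable, with oscillation $\omega$ on a compact interval $J$ of length $\ell>0$.

- **(M)** If $q$ is a polynomial of degree at most $d$, then $|q'|\le d^2\omega/\ell$ on $J$.
- **(C)** For such a polynomial, $|q(t)|\le(2S)^d\max_J|q|$ whenever $S\geq1$ and $t$ is within distance $S\ell/2$ of the midpoint of $J$.
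- **(D)** If $q$ is of class $C^m$ and $|q^{(m)}|\geq\gamma$ on $J$, then $\gamma\ell^m\le(2m)^m\omega$.

The first two are the inequalities of Markov and Chebyshev [5]. The third follows from the mean value theorem for the $m$-th difference with step $\ell/m$.

Let $Q$ be the set of lower semicontinuous (lsc) non-decreasing functions $k:\mathbb R\to[-\infty,\infty]$, and put $k^{-1}(0)=\sup\{t\mid k(t)\le0\}$. As in [15, Section 3], we always take the Q-CCCQ with respect to the largest generator. By [15, Lemma 2], it then has the following form.

**Definition 1.** [13, 15] *Let $f$ be lsc and quasiconvex on $X$, with $A=L(f,\le,0)\ne\emptyset$. The constraint $\{f(x)\le0\}$ satisfies the Q-CCCQ if*
$$\{(w,\delta)\in X^*\times\mathbb R\mid \exists k\in Q,\ k\circ w\le f,\ k^{-1}(0)\le\delta\}$$
*is $w^*$-closed.*

**Theorem 1.** [15, Theorem 3] *In the setting of Definition 1, the Q-CCCQ holds if and only if*
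$$\inf\{f(x)\mid\langle v,x\rangle\geq t\}>0$$
*for all $v\in X^*\setminus\{0\}$ and all $t>\sigma_A(v)$.*

In particular, the Q-CCCQ is invariant under translations of $X$. The next lemma is standard.

**Lemma 1.** *Let $0<\rho\le\infty$, and let $\psi$ be continuous and convex on the ball $\|x\|<2\rho$ of a normed space. Suppose that*
$$\psi(x+h)+\psi(x-h)-2\psi(x)\le K\|h\|^2\qquad(\|x\|,\|h\|<\rho).$$
*Then $\psi$ is differentiable for $\|x\|<\rho$, with*
$$0\le\psi(x+h)-\psi(x)-\langle\psi'(x),h\rangle\le K\|h\|^2\qquad(\|h\|<\rho),\tag{2}$$
*and $\psi'$ is $4K$-Lipschitz on $\|x\|<\rho/4$.*

PROOF. The subgradient inequalities at $x$, applied to $x\pm h$, give (2) with any subgradient in place of $\psi'(x)$. This proves differentiability. If $\|x\|,\|y\|<\rho/4$ and $\|u\|=\|y-x\|$, then
$$\langle\psi'(y)-\psi'(x),u\rangle\le\psi(y+u)-\psi(x)-\langle\psi'(x),y+u-x\rangle\le4K\|y-x\|^2.\qquad\square$$

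On a normed space, we say that $g$ has *order* $m\geq1$ at $\bar x$ if $g$ is of class $C^m$ near $\bar x$ and $D^mg(\bar x)$ is its first nonzero derivative there. A nonconstant analytic function on an open convex set has finite order at every point. In $\mathbb R^n$, the description of odd forms in the following proof is a case of [1, Proposition 4.6].

**Lemma 2.** *Let $g$ be continuous and quasiconvex on an open convex subset of a normed space $X$. Suppose that $g$ has order $m$ at $\bar x$ and that $g(x_0)<g(\bar x)$. Then $m$ is odd, and there is $w\in X^*\setminus\{0\}$ such that*
$$g(\bar x+h)=g(\bar x)+\langle w,h\rangle^m+o(\|h\|^m).\tag{3}$$
*Moreover, $\langle w,x-\bar x\rangle\le0$ whenever $g(x)\le g(\bar x)$, and $\langle w,x_0-\bar x\rangle<0$.*

PROOF. The function
$$H(h)=\lim_{\lambda\downarrow0}\lambda^{-m}\bigl(g(\bar x+\lambda h)-g(\bar x)\bigr)$$
is a nonzero quasiconvex form of degree $m$. If $g(x)\le g(\bar x)$, then $H(x-\bar x)\le0$. Hence $H\le0$ near $x_0-\bar x$, and $H$ takes a negative value. Since $0=H(0)\le\max\{H(h),H(-h)\}$, the degree is odd.

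The set $Z=\{H=0\}=L(H,\le,0)\cap(-L(H,\le,0))$ is a closed convex symmetric cone, hence a closed subspace. Choose $e$ with $H(e)=1$. As $m$ is odd, every line parallel to $e$ meets $Z$, so $X=Z\oplus\mathbb Re$.

Each set $L(H,\le,b)$ with $b\geq0$ contains $Z$ and is invariant under $Z$. Thus $H(z+te)=t^m$ for $z\in Z$ and $t>0$, and then for all $t$. This gives (3) and the first inequality. The second holds because $w\ne0$ and $w\le0$ near $x_0-\bar x$. $\square$

## 3. Smoothness of the feasible set under the Slater condition

Convexity of the feasible set alone does not bound the curvature of its boundary.

**Example 1.** Let $g(s,t)=t^3+s^4$. The set $\{g\le0\}=\{t\le-|s|^{4/3}\}$ is convex and contains Slater points, but its boundary is not $C^{1,1}$. The function $g$ is not quasiconvex, since (1) fails for $x=(1,0)$ and $y=(2,-3)$.

For a quasiconvex polynomial, we will compare the gap between a tangent line and the feasible set with a quotient of two nonnegative polynomials. On most scales, such a quotient behaves like an even power. Convexity excludes the exponents $0,-2,\dots$, so the exponent is at least two. The following lemma makes this precise. Its use of maximal terms is borrowed from the Wiman–Valiron method [9].

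**Lemma 3.** *Let $0<a\le b$ and $B\geq1$. Let $F,G$ be nonzero real polynomials which are nonnegative on $[-b,b]$, with $F(0)=0$, $\deg F\le d$ and $\deg G\le d-1$. Let $\phi:[a,b]\to(0,\infty)$ be such that $\phi(s)/s$ is non-decreasing and*
$$
\phi(s)G(s)\le BF(s)\quad(a\le s\le b),\qquad
sF'(s)\le\phi(2s)G(s)\quad(a\le s\le b/2).\tag{4}
$$
*Then*
$$\frac{\phi(a)}{a^2}\le(512B)^{2d-1}\frac{\phi(b)}{b^2}.$$

PROOF. Put $\kappa(s)=\phi(s)/s^2$. The monotonicity assumption gives
$$\kappa(s)\le(s'/s)\,\kappa(s')\qquad(s\le s').\tag{5}$$
Write $F=\sum F_ks^k$ and $G=\sum G_ks^k$. Each of $\max_k\log|F_ks^k|$ and $\max_k\log|G_ks^k|$ is a maximum of at most $d$ affine functions of $\log s$, and so has at most $d-1$ break points. We can therefore divide $[a,b]$ into at most $2d-1$ intervals $[\alpha,\beta]$, on each of which fixed terms $F_is^i$ and $G_js^j$ have the largest absolute values. It suffices to prove on each interval that
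$$\kappa(\alpha)\le512B\,\kappa(\beta).\tag{6}$$

By (5), we may assume that $\beta>512B\alpha$. Put $s_1=8\alpha$ and $s_2=\beta/8$, so that $s_2>8Bs_1$. Let $s_1\le|s|\le s_2$. Comparing terms at $\beta$ if $k>i$, and at $\alpha$ if $k<i$, we get
$$|F_ks^k|\le8^{-|k-i|}|F_is^i|.$$
The same argument applies to $G$. Summing, and using $i\geq1$, we obtain
$$|F(s)-F_is^i|\le\tfrac27|F_is^i|,\qquad |G(s)-G_js^j|\le\tfrac27|G_js^j|,$$
$$|sF'(s)-iF_is^i|\le\bigl(\tfrac{2i}7+\tfrac8{49}\bigr)|F_is^i|\le\tfrac i2|F_is^i|.$$
Since $F$ and $G$ are nonnegative at both $s$ and $-s$, the coefficients $F_i,G_j$ are positive and **both $i$ and $j$ are even**. In particular, $i\geq2$ and $sF'(s)\geq F_is^i$.

Put $R(s)=(F_i/G_j)s^{i-j}$. Then (4) gives
$$\phi(s)\le2BR(s),\qquad R(s)\le2\phi(2s)\qquad(s_1\le s\le s_2).\tag{7}$$
If $i\le j$, then $R$ is non-increasing, and (7) yields $\phi(s_2)\le4B\phi(2s_1)$. This is impossible, because
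$$\phi(s_2)\geq\frac{s_2}{2s_1}\phi(2s_1)>4B\phi(2s_1).$$
Hence $i>j$, and by parity $i-j\geq2$. So $R(s)/s^2$ is non-decreasing. By (5) and (7),
$$
\kappa(\alpha)\le8\kappa(s_1)\le16B\frac{R(s_1)}{s_1^2}\le16B\frac{R(s_2)}{s_2^2}\le128B\,\kappa(2s_2)\le512B\,\kappa(\beta).
$$
This proves (6). $\square$

We now apply Lemma 3 along a tangent line in the plane.

**Lemma 4.** *Let $p$ be of class $C^1$ near $P=[-1,1]\times[-1,0]$ and quasiconvex on $P$. Suppose that*
$$p(0,0)=0,\qquad p(\pm1,-1)\le0,\qquad p(s,0)\geq0\quad(|s|\le1).$$
*For $|s|\le1$, put $\phi(s)=\min\{\tau\in[0,1]\mid p(s,-\tau)\le0\}$.*

*(i) If $p$ is a polynomial of degree at most $d$, then $\phi(s)\le(512d^2)^{2d-1}s^2$.*

*(ii) Suppose that $p$ is of class $C^{2m}$, that its partial derivatives of orders $1,\dots,2m$ are bounded by $\Gamma$ on $P$, and that $|\partial_t^mp|\geq1/\Gamma$ on $P$. Then $\phi(s)\le Ks^2$, where $K$ depends only on $m$ and $\Gamma$.*

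PROOF. The set $\{p\le0\}\cap P$ is compact and convex, and it contains the origin and the lower side of $P$. Hence $\phi$ is well defined, lsc and convex, with $\phi(0)=0$. In particular, $\phi(s)/s$ is non-decreasing on $(0,1]$. By symmetry, it suffices to estimate $\phi(a)$ for $a\in(0,1]$.

Put $F(s)=p(s,0)$ and $G(s)=\partial_tp(s,0)$. Apply (1) at $x=(s,0)$, first with $y=(s,-1)$ and then with $y=(2s,-\phi(2s))$. This gives
$$G(s)\geq0\quad(|s|\le1),\qquad sF'(s)\le\phi(2s)G(s)\quad(0<s\le\tfrac12).\tag{8}$$
If $\phi(s)>0$, then the definition of $\phi$ and quasiconvexity give
$$0\le p(s,t)\le F(s)\qquad(-\phi(s)\le t\le0).\tag{9}$$

We prove (i). We may assume that $\phi(a)>0$. Then $F(a)>0$, and $\phi>0$ on $[a,1]$. The polynomial $G$ is nonzero, since otherwise (8) would force $F=0$ on $[0,\frac12]$. By (9) and (M), $\phi G\le d^2F$ on $[a,1]$. Lemma 3 with $b=1$ and $B=d^2$ proves (i), because $\phi(1)\le1$.

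We prove (ii). Below, $C$ denotes constants depending only on $m$ and $\Gamma$. Suppose that $\phi(s)>0$. By (9) and (D), $\phi(s)^m\le CF(s)$. On $[-\phi(s),0]$, the function $p(s,\cdot)$ differs from its Taylor polynomial of degree $m$ at $0$ by at most $\Gamma\phi(s)^{m+1}\le CF(s)$. Applying (M) to this polynomial, we obtain
$$\phi(s)^m+\phi(s)G(s)\le CF(s).\tag{10}$$

Let $F_0$ and $G_0$ be the Taylor polynomials of $F$ and $G$ at $0$, of degrees $2m-1$ and $2m-3$, with $G_0=0$ if $m=1$. On $[-1,1]$,
$$|F-F_0|\le\Gamma s^{2m},\qquad|sF'-sF_0'|\le\Gamma s^{2m},\qquad|G-G_0|\le\Gamma s^{2m-2}.$$
Put $N=\Gamma+2m(\Gamma+1)$ and
$$\tilde F=F_0+(\Gamma+1)s^{2m},\qquad\tilde G=G_0+(\Gamma+N)s^{2m-2}.$$
Then $\tilde F(0)=0$, and on $[-1,1]$,
$$\tilde F\geq F+s^{2m},\qquad s\tilde F'\le sF'+Ns^{2m},\qquad G+Ns^{2m-2}\le\tilde G\le G+Cs^{2m-2}.$$
In particular, $\tilde F$ and $\tilde G$ are nonzero and nonnegative there. Since $\phi s^{2m-2}\le\phi^m+s^{2m}$, (10) gives $\phi\tilde G\le B\tilde F$ for some $B=B(m,\Gamma)\geq1$.

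We may assume that $\phi(a)>a^2$. Let $b$ be the smallest number in $[a,1]$ with $\phi(b)\le b^2$. For $a\le s\le b/2$ we have $\phi(2s)\geq\phi(s)>s^2$, so (8) gives
$$s\tilde F'(s)\le\phi(2s)\bigl(G(s)+Ns^{2m-2}\bigr)\le\phi(2s)\tilde G(s).$$
Lemma 3 with $d=2m$ now yields $\phi(a)\le(512B)^{4m-1}a^2$. $\square$

We can now prove the main theorem. The feasible set may be unbounded, and nothing is assumed about the gradient.

**Theorem 2.** *Let $g$ be a quasiconvex polynomial of degree at most $d$ on $X$ with $g(0)<0$. Let $\mu$ be the gauge of $A=L(g,\le,0)$, and put $C_d=(512d^2)^{2d}$. Then, for all $x,h\in X$,*
$$\mu(x+h)^2+\mu(x-h)^2-2\mu(x)^2\le C_d|h|_A^2.\tag{11}$$

PROOF. Put $K=(512d^2)^{2d-1}$. First let $\mu(x)=1$ and $|h|_A\le1$. Choose a subgradient $\beta$ of $\tau\mapsto\mu(x+\tau h)$ at $0$. Then $|\beta|\le1$, and by homogeneity $\mu(ax+\tau h)\geq a+\beta\tau$ for $a>0$. Define
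$$z(s,t)=\Bigl(1+\frac t2-\frac{\beta s}4\Bigr)x+\frac s4h.$$
We have $z(0,0)=x$, $\mu(z(s,0))\geq1$ for $|s|\le1$, and $\mu(z(\pm1,-1))\le\frac34+\frac14=1$. Thus Lemma 4(i) applies to $p=g\circ z$. Since $z(s,-\phi(s))\in A$,
$$\mu(z(s,0))\le1+\tfrac12\phi(s)\le1+\tfrac12Ks^2\qquad(|s|\le1).$$

For $|\tau|\le\frac15$, take $s=4\tau/(1+\beta\tau)$. Then $|s|\le1$ and $x+\tau h=(1+\beta\tau)z(s,0)$. Hence
$$\mu(x+\tau h)\le1+\beta\tau+10K\tau^2.$$
For $|\tau|>\frac15$, the same inequality follows from $\mu(x+\tau h)\le1+|\tau|$. Adding the inequalities for $\tau$ and $-\tau$ and rescaling, we obtain
$$\mu(x)\bigl(\mu(x+h)+\mu(x-h)-2\mu(x)\bigr)\le20K|h|_A^2$$
for all $x,h\in X$. The case $\mu(x)=0$ is trivial.

Finally, put $\Delta_\pm=\mu(x\pm h)-\mu(x)$, so that $|\Delta_\pm|\le|h|_A$. The left-hand side of (11) equals
$$2\mu(x)(\Delta_++\Delta_-)+\Delta_+^2+\Delta_-^2\le(40K+2)|h|_A^2\le C_d|h|_A^2.\qquad\square$$

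**Corollary 1.** *In Theorem 2, suppose that $X$ is normed and that $A$ contains the ball of radius $r$ about $0$. Then $\hat g=\mu^2-1$ is convex and differentiable, $A=L(\hat g,\le,0)$, and*
$$\|\hat g'(x)-\hat g'(y)\|\le\frac{4C_d}{r^2}\|x-y\|\quad(x,y\in X),\qquad\|\hat g'(x)\|\geq\frac2{\|x\|}\quad(x\in\partial A).$$
*If $X$ is a Hilbert space, each $x\in\partial A$ belongs to a closed ball of radius $r^2/(C_d\|x\|)$ contained in $A$.*

PROOF. Since $|h|_A\le\|h\|/r$, Lemma 1 applies with $\rho=\infty$ and $K=C_d/r^2$. On $\partial A$, homogeneity gives $\langle\hat g'(x),x\rangle=2$. By (2), $A$ contains every $x+h$ with $\langle\hat g'(x),h\rangle+K\|h\|^2\le0$. In a Hilbert space, these points form a ball through $x$ of radius $\|\hat g'(x)\|/(2K)\geq1/(K\|x\|)$. $\square$

For a bounded $A$ in a Hilbert space, $\hat g$ therefore satisfies the gradient assumptions of [15, Corollary 2], even when $g$ does not. Smooth squared gauges are also the structure used by the accelerated methods of Liu and Grimmer [11], where smoothness of the set is an assumption.

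There is a matching estimate in the opposite direction. Together with Theorem 2, it shows that bounded feasible sets are smooth and convex with the same exponents, $2$ and $d$, as the unit ball of $\ell_d$ for even $d$.

**Proposition 1.** *In Theorem 2, suppose that $X$ is normed and that $A$ lies in the closed ball of radius $R$ about $0$. Then*
$$\mu\Bigl(\frac{x+y}2\Bigr)\le1-\frac1{4d^2}\Bigl(\frac{\|x-y\|}{576R}\Bigr)^d\qquad(x,y\in A).$$

PROOF. Put $z=(x+y)/2$, $h=(x-y)/2$ and $\eta=1-\mu(z)$. We may assume that $h\ne0$ and $\eta\le\frac14$. Let $x_1$ minimize $g$ on the triangle with vertices $0,x,y$, and put $M=-g(x_1)>0$.

For $u\in[x,y]$, convexity gives $\mu(u)\geq1-2\eta$. Hence $\tau\mapsto g(\tau u)$ has a zero in $[1,1+4\eta]$. By (M) and (C), its derivative is bounded by $d^26^dM$ on $[0,2]$. Thus $|g|\le4d^26^d\eta M$ on $[x,y]$.

Let $u^*=z+4Rh/\|h\|$. By (C),
$$g(u^*)\le4d^26^d\eta M\,(8R/\|h\|)^d.$$
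Since $\|u^*\|\geq3R$, the points of $[x_1,u^*]$ beyond its midpoint lie outside $A$. So $0\le g\le g(u^*)$ on that half of the segment, and (C) gives $M\le6^dg(u^*)$. Combining the two bounds proves the claim. $\square$

Next we give the local form of Theorem 2. Here quasiconvexity replaces the nonzero gradient in the implicit function theorem.

**Theorem 3.** *Let $g$ be continuous and quasiconvex on an open convex subset of a normed space. Suppose that $\bar x$ is not a global minimizer, that $g$ has order $m$ at $\bar x$, and that $g$ is of class $C^{2m}$ near $\bar x$. Take $w$ from Lemma 2, choose $e$ with $\langle w,e\rangle=1$, and put $Y=\ker w$.*

*Then there are $\varepsilon,\eta,\Lambda>0$ such that, for $y\in Y$ with $\|y\|<\varepsilon$ and for $|c-g(\bar x)|<\varepsilon$, the equation*
$$g(\bar x+y+te)=c$$
*has exactly one solution $t=\xi_c(y)$ in $(-\eta,\eta)$. Each $\xi_c$ is concave and differentiable, and in this range*
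$$\|\xi_c'(y)-\xi_{\tilde c}'(\tilde y)\|\le\Lambda\bigl(\|y-\tilde y\|+|c-\tilde c|^{1/(2m)}\bigr).\tag{12}$$
*In particular, the conclusion holds at every non-minimal point of an analytic quasiconvex function.*

PROOF. We may assume that $\bar x=0$ and $g(0)=0$. Choose $\eta>0$ so small that the following hold. The function $g$ is of class $C^{2m}$ near the box $\|y\|\le\eta$, $|t|\le4\eta$. On this box its derivatives up to order $2m$ are bounded, and $D^mg[e,\dots,e]\geq\frac12$. Finally, $g(te)$ has the sign of $t$ for $|t|\le4\eta$.

Choose $0<\delta\le\min\{\eta,\frac12\}$ such that, for $\|y\|<\delta$ and $|c|<\delta$, the function
$$q(t)=g(y+te)-c$$
is negative at $-4\eta$ and $-\eta$, and positive at $\eta$. Then $q$ has a zero $\xi_c(y)\in(-\eta,\eta)$.

Suppose that $q$ has two zeros $t_1<t_2$ in $[-4\eta,4\eta]$. For $t\in[t_1,t_2]$, quasiconvexity gives both $q(t)\le0$ and $0=q(t_1)\le\max\{q(-4\eta),q(t)\}$. So $q=0$ on $[t_1,t_2]$, contrary to $q^{(m)}\geq\frac12$. Thus the zero is unique, and
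$$g(y+te)-c\ \text{ has the sign of }\ t-\xi_c(y)\qquad(|t|\le4\eta).\tag{13}$$
It follows that $\xi_c$ is concave. Put $\rho=\delta/4$. Since $|\xi_c|<\eta$ on $\|y\|<4\rho$, it is $(\eta/\rho)$-Lipschitz on $\|y\|<2\rho$.

Fix $\|y\|<\rho$ and a unit vector $u\in Y$. Let $\beta$ be a supergradient of $s\mapsto\xi_c(y+\rho su)$ at $0$, so that $|\beta|\le\eta$. Define
$$p(s,t)=g\bigl(y+\rho su+(\xi_c(y)+\beta s+2\eta t)e\bigr)-c.$$
For $(s,t)\in P$, the argument lies in the box. By (13), concavity gives $p(s,0)\geq0$, and the Lipschitz bound gives $p(\pm1,-1)\le0$. Hence Lemma 4(ii) applies, with $\Gamma$ independent of $y,u,c$. Here
$$2\eta\,\phi(s)=\xi_c(y)+\beta s-\xi_c(y+\rho su).$$
Adding the estimates for $s$ and $-s$, we find $K$, independent of $c$, such that
$$2\xi_c(y)-\xi_c(y+h)-\xi_c(y-h)\le K\|h\|^2\qquad(\|y\|,\|h\|<\rho).$$
Lemma 1 gives differentiability, and (12) for $c=\tilde c$, with $\varepsilon=\rho/4$.

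By (13), $g(y+te)$ lies between $c$ and $\tilde c$ when $t$ lies between $\xi_c(y)$ and $\xi_{\tilde c}(y)$. So (D) gives $|\xi_c-\xi_{\tilde c}|\le C|c-\tilde c|^{1/m}$. By (2), for $0<\tau<\rho$ and unit $u\in Y$,
$$\tau\,|\langle\xi_c'(y)-\xi_{\tilde c}'(y),u\rangle|\le2C|c-\tilde c|^{1/m}+K\tau^2.$$
For $c\neq\tilde c$, take $\tau=\rho|c-\tilde c|^{1/(2m)}$. This proves (12). $\square$

## 4. Equivalent condition of the Q-CCCQ for polynomial systems

We now turn to duality. A system $\{g_i\le0\}$ is treated as the single constraint $f=\sup_ig_i\le0$. We begin by comparing the level sets of $f$.

**Lemma 5.** *Let $f$ be the supremum of a nonempty family of quasiconvex polynomials of degree at most $d$ on $X$. Let $x\in X$ and $\varepsilon>0$.*

*(i) If $f(0)\le-\gamma<0$, $f(x)\le\varepsilon$ and $\delta=4(\varepsilon/\gamma)^{1/d}\le1$, then $f((1-\delta)x)\le0$.*

*(ii) If $f(0)\le0$, $f(x)\le1$ and $\varepsilon\le1$, then $f(\varepsilon x/(2d^2))\le\varepsilon$.*

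PROOF. Fix a member $g$ of the family, and put $q(\tau)=g(\tau x)$.

For (i), suppose that $q(1-\delta)>0$. By quasiconvexity, $0<q\le\varepsilon$ on $[1-\delta,1]$. Then (C) gives $|q(0)|<\varepsilon(4/\delta)^d=\gamma$, a contradiction.

For (ii), put $\theta=\varepsilon/(2d^2)\le\frac12$, and suppose that $q(\theta)>\varepsilon$. There is $\tau_0\in[0,\theta)$ such that $q(\tau_0)=0$ and $0\le q\le1$ on $[\tau_0,1]$. By (M), $|q'|\le2d^2$ there. Hence $q(\theta)\le\varepsilon$, a contradiction. $\square$

Part (i) already shows that the Slater condition is sufficient, for any number of constraints. The error bound below is the analogue of Robinson's bound for convex systems [12].

**Theorem 4.** *Let $f$ be as in Lemma 5, let $A=L(f,\le,0)$, and suppose that $f(x_0)=-\gamma<0$. Then $\{f(x)\le0\}$ satisfies the Q-CCCQ. If $X$ is normed, then*
$$\operatorname{dist}(x,A)\le4\|x-x_0\|\bigl(f(x)/\gamma\bigr)^{1/d}\qquad(x\notin A).$$

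PROOF. We may assume that $x_0=0$. Let $t>\sigma_A(v)$. Choose $\varepsilon>0$ such that $\delta=4(\varepsilon/\gamma)^{1/d}$ satisfies $\delta<1$ and $(1-\delta)t>\sigma_A(v)$. If $f(x)\le\varepsilon$, then $(1-\delta)x\in A$, and so $\langle v,x\rangle<t$. Theorem 1 gives the Q-CCCQ.

The error bound follows from Lemma 5(i) with $\varepsilon=f(x)$ when $4(f(x)/\gamma)^{1/d}\le1$. Otherwise it follows from $x_0\in A$. $\square$

For finite systems, Theorem 2 allows us to drop the Slater condition and obtain an equivalence. The idea that polynomials can force reflexivity is familiar from the theory of separating polynomials [7, Chapter V].

**Theorem 5.** *Let $g_1,\dots,g_n$ be quasiconvex polynomials on a Banach space $X$, and let $f=\max_ig_i$. Suppose that $A=L(f,\le,0)$ is nonempty, and let $E$ be its affine hull. Then the following are equivalent:*

*(i) $\{f(x)\le0\}$ satisfies the Q-CCCQ,*

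*(ii) $\sup\{\operatorname{dist}(x,E)\mid f(x)\le1\}<\infty$.*

PROOF. Let $d$ bound the degrees. Let $I$ be the set of indices $i$ for which $g_i$ vanishes on $A$, and let $J$ be the set of remaining indices. For $j\in J$, choose $a_j\in A$ with $g_j(a_j)<0$. If $J\neq\emptyset$, the product $\prod_{j\in J}g_j$ is a nonzero polynomial on the affine hull of these points, so it is nonzero somewhere in their convex hull. After a translation, we may therefore assume that $0\in A$ and $g_j(0)<0$ for all $j\in J$.

Put
$$A_J=\{x\mid g_j(x)\le0\ \ \forall j\in J\},\qquad D_\varepsilon=\{x\mid g_i(x)\le\varepsilon\ \ \forall i\in I\}.$$
A polynomial which vanishes on a convex set vanishes on its affine hull, so $E\subset D_0$. Conversely, $A_J$ is a neighborhood of $0$, so a small positive multiple of any point of $D_0$ lies in $A$. Thus $E=D_0$ is a closed subspace, and $A=E\cap A_J$. Let $\pi:X\to X/E$ be the quotient map.

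Assume (i), and let $v\in X^*\setminus\{0\}$ vanish on $E$. Then $\sigma_A(v)=0$. By Theorem 1, there is $\varepsilon\in(0,1]$ such that $\langle v,x\rangle<1$ on $L(f,\le,\varepsilon)$. By Lemma 5(ii), $v$ is bounded above on $L(f,\le,1)$. The same holds for $-v$. By the uniform boundedness principle, $\pi(L(f,\le,1))$ is bounded, which is (ii).

Assume (ii), and let $R>0$ bound the supremum. We first show that $X/E$ is reflexive. Let $\mu_i$ be the gauge of $L(g_i,\le,1)$, and define the continuous seminorm
$$N(x)=\Bigl(\sum_{i=1}^n\bigl(\mu_i(x)^2+\mu_i(-x)^2\bigr)\Bigr)^{1/2}.$$
Theorem 2, applied to each $g_i-1$, gives
$$N(x+h)^2+N(x-h)^2\le2N(x)^2+2C_dN(h)^2.\tag{14}$$
Since $N(x)\le1$ implies $f(x)\le1$, we have $\|\pi x\|\le RN(x)$. Hence $\bar N(\pi x)=\inf_{u\in E}N(x+u)$ is an equivalent norm on $X/E$. Taking infima over representatives of $\pi x$ and $\pi h$, we see that $\bar N$ also satisfies (14). So $\bar N$ is uniformly smooth, and a uniformly smooth Banach space is reflexive [7, Chapter IV].

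Suppose that (i) fails. By Theorem 1, there are $v\in X^*$, $t>\sigma_A(v)$ and a sequence $(x_k)$ such that
$$f(x_k)\le1/k,\qquad\langle v,x_k\rangle\geq t.\tag{15}$$
By (ii) and reflexivity, we may assume that $\pi x_k$ converges weakly to some $\pi z$. For $\varepsilon>0$, the closed convex set $D_\varepsilon$ contains $E$ and is invariant under $E$. Thus $\pi(D_\varepsilon)$ is closed and convex, hence weakly closed, and $z\in D_\varepsilon$. It follows that $z\in D_0=E$, that is, $\pi z=0$.

By Mazur's lemma, we can replace each $x_k$ by a convex combination of $x_k,x_{k+1},\dots$ so that $\|\pi x_k\|\to0$. This preserves (15). Choose $u_k\in E$ with $\|x_k-u_k\|\to0$.

Let $\nu$ be the gauge of $A_J$, so that $\nu=0$ if $J=\emptyset$. Lemma 5(i), applied to $\{g_j\mid j\in J\}$, gives $\limsup\nu(x_k)\le1$. Since $\nu$ is Lipschitz, $\lambda_k=\max\{1,\nu(u_k)\}$ tends to $1$. Moreover, $u_k/\lambda_k\in E\cap A_J=A$. Therefore
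$$t\le\limsup_k\langle v,u_k\rangle\le\lim_k\lambda_k\sigma_A(v)=\sigma_A(v),$$
a contradiction. $\square$

If $X/E$ is finite-dimensional, then (ii) always holds. Indeed, the closed convex sets $\pi(D_\varepsilon)$ decrease to $\{0\}$, so one of them is bounded, and Lemma 5(ii) applies. This agrees with the finite-dimensional theory of [3].

We also record the multiplier rule at critical points, which needs only Lemma 2. Its normal cone formula has the form of the Q-BCQ, with one functional for each active constraint.

**Proposition 2.** *Let $g_1,\dots,g_n$ be analytic quasiconvex functions on a normed space, with $g_i(x_0)<0$ for all $i$. Let $A$ be the feasible set and $\bar x\in A$. For $i\in I(\bar x)=\{i\mid g_i(\bar x)=0\}$, let $w_i$ be given by (3). Then the normal cone of $A$ at $\bar x$ is*
$$N_A(\bar x)=\Bigl\{\sum_{i\in I(\bar x)}\lambda_iw_i\Bigm|\lambda_i\geq0\Bigr\}.$$
*Consequently, $\bar x$ minimizes on $A$ a proper convex function $f_0$ with $f_0(x_0)<\infty$ if and only if $0\in\partial f_0(\bar x)+\sum_{i\in I(\bar x)}\lambda_iw_i$ for some $\lambda_i\geq0$.*

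PROOF. By Lemma 2, $w_i\in N_A(\bar x)$ and $\langle w_i,x_0-\bar x\rangle<0$. Let $v\in N_A(\bar x)$, and suppose that $\langle w_i,h\rangle\le0$ for all $i\in I(\bar x)$. By (3), $h+\varepsilon(x_0-\bar x)$ is a feasible direction for every $\varepsilon>0$. Hence $\langle v,h\rangle\le0$, and Farkas' lemma gives the formula. The last assertion follows from the Moreau–Rockafellar sum rule, since $x_0\in\operatorname{int}A$. $\square$

## 5. Sharpness and comparisons of the assumptions

For a convex polynomial with a Slater point, the boundary of the feasible set is analytic. For a quasiconvex polynomial, it need not be of class $C^2$.

**Example 2.** Let $m\geq3$ be odd. For $y\in\mathbb R^2$ and $s\in\mathbb R$, put
$$W(y,s)=s^m+|y|^{2m-2}s+y_1^{2m},$$
where $|y|$ is the Euclidean norm. The equation $W(y,s)=c$ has a unique real solution $s=\psi_c(y)$. This solution is continuous in $(y,c)$, analytic for $(y,c)\ne(0,0)$, and satisfies
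$$\psi_{\lambda^{2m}c}(\lambda y)=\lambda^2\psi_c(y)\qquad(\lambda>0).\tag{16}$$
Its Hessian in $y$ is invariant under this scaling and continuous on the compact set $|y|^{2m}+|c|=1$. So the Hessian is bounded by some $2\Lambda$. Hence $\psi_c-\Lambda|y|^2$ is concave for $c\ne0$, and by continuity also for $c=0$. Therefore
$$g(y,t)=W(y,\,t+\Lambda|y|^2)$$
is a quasiconvex polynomial on $\mathbb R^3$. It has order $m$ at the origin, $g(0,-1)<0$, and $\xi_c=\psi_c-\Lambda|y|^2$.

If $\psi_0$ were twice differentiable at $0$, then by (16) it would be a quadratic form $q$ with
$$q\,(q^{m-1}+|y|^{2m-2})=-y_1^{2m}.$$
The second factor would be a constant multiple of $y_1^{2m-2}$. This is impossible, since it is positive at $(0,1)$. So the boundary is not $C^2$, and no $C^2$ constraint with a nonzero gradient describes this feasible set near the origin.

The exponent $1/(2m)$ in (12) is also sharp for this $g$. The function $\psi_1-\psi_0$ takes different values at $(0,0)$ and $(0,1)$, so its gradient is nonzero at some $y$. By (16), $\|\xi'_{\lambda^{2m}}(\lambda y)-\xi_0'(\lambda y)\|$ is a positive multiple of $\lambda$.

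The finite order assumption in Theorem 3 cannot be omitted.

**Example 3.** Let $\theta(t)=te^{-1/t}$ for $t>0$, and $\theta(t)=0$ otherwise. This function is $C^\infty$ and convex, and $\log\theta$ is concave on $(0,\infty)$. Put
$$g(x)=\theta(x_1)+\theta(x_2)-\theta(-x_1)\theta(-x_2).$$
For $c\geq0$, the set $L(g,\le,c)$ is $\{\theta(x_1)+\theta(x_2)\le c\}$. For $c<0$, it is $\{\theta(-x_1)\theta(-x_2)\geq-c\}$. These sets are convex, so $g$ is a $C^\infty$ quasiconvex function with a Slater point. Its feasible set is $-\mathbb R^2_+$, which has a corner.

The degree bound in Theorem 4 is also needed. The next example is a polynomial version of [15, Example 1].

**Example 4.** On $\mathbb R^2$, let
$$g_k(x)=-\Bigl(\tfrac1kx_1+\bigl(1-\tfrac1k\bigr)x_2\Bigr)^{2k+1},\qquad f=\sup_{k\geq1}g_k.$$
Then $A=\mathbb R_+^2$ and $f(1,1)=-1$. At $z_N=(N,-\frac12)$, we have $g_k\le0$ for $k\le2N$, and $g_k\le2^{-2k-1}$ for all $k$. Hence $f(z_N)\le2^{-4N}$. For $v=(0,-1)$, we have $\langle v,z_N\rangle=\frac12>0=\sigma_A(v)$. By Theorem 1, the Q-CCCQ fails.

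Finally, we compare Theorem 5 with the compactness condition of [15, Corollary 1].

**Example 5.** On $\ell_2$, let $g_1(x)=\sum_kx_k^2/k^2$. Its feasible set $\{0\}$ is compact, but $L(g_1,\le,1)$ is unbounded. By Theorem 5, the Q-CCCQ fails. After adding the redundant constraint $\|x\|^2-1\le0$, it holds, although there is still no Slater point.

Two quantitative questions remain open. We do not know whether $C_d$ in Theorem 2 can be replaced by a polynomial in $d$, nor the least smoothness under which Theorem 3 holds for $m\geq3$.
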